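\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\Def}{\operatorname{Def}}

\title{Private Key, Public Seed and Error in One-Time Steganography:
Tight Bounds for Fixed Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A one-time stegosystem hides an $n$-bit message in a channel that the
sender can sample at any history and the receiver does not know.
Kiayias, Russell and Shashidhar showed that $(1+o(1))n$ shared random
bits give error $2^{-n/\polylog n}$, and that only $n$ of them need be
private. We find the best possible error (insecurity plus decoding
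error) for every fixed alphabet size $2^b$ and min-entropy
$0<\delta<b$, among systems with fixed-length stegotexts and
unrestricted running time. With $k$ private and $d$ public bits it is
$\Theta(2^{-d/2})$ for $k=n$, and $\Theta(2^{-d-(k-n)/(1-\theta)})$
for $n<k\le n/\theta-1$, where
$\theta=\log(1-2^{-b})/\log(1-2^{-\delta})\in(0,1)$. Thus the first
extra private bit halves the public seed, and further private bits are
worth strictly more than one bit of security each. Once $k$ exceeds
$n/\theta$ by a constant, the error is $\Theta(2^{-d-k})$ if
$\delta\le b-1$, and can be made arbitrarily small if $\delta>b-1$.
All our constructions are perfectly secure. In polynomial time, we
achieve error $2^{-L}$ with $n+1$ private and $L+\polylog(n+L)$ public
bits, and for $\delta>b-1$ we come arbitrarily close to the optimal
coefficient $1-\theta$.
\end{abstract}

\section{Introduction}

In the prisoners' problem of Simmons~\cite{Sim}, Alice wants to pass a
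message to Bob while everything she sends is read by a warden. The
warden knows the distribution of innocent traffic, called the channel,
and must not be able to tell her transmission from a sample of it. The
problem was given an information-theoretic form by Cachin~\cite{Cac}
and a complexity-theoretic form by Hopper, Langford and von
Ahn~\cite{HLA}. In the latter tradition one asks for a single system
that works on every channel of a given min-entropy, with Alice
accessing the channel only by sampling.

Kiayias, Raekow, Russell and Shashidhar~\cite{KRRS} studied
\emph{one-time stegosystems}, which send one message with security
against an unbounded warden. Their key is longer than the message by a
constant factor. Kiayias, Russell and Shashidhar~\cite{KRS} removed
this factor in the model of~\cite{AH}, where Alice may sample the
channel at any history. Their key consists of an $n$-bit one-time pad
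and an extractor seed, and the seed may be published. Over a fixed
alphabet, insecurity and decoding error $2^{-L}$ cost them
$O(L\log^3L)$ seed bits, for $L\ge\log n$. A better extractor would
shorten the seed, but an extractor with error $2^{-L}$ needs $2L-O(1)$
seed bits~\cite{RTS}. This leaves open what a stegosystem of arbitrary
design must pay. The lower bounds of Dedi\'c et al.~\cite{DIRR} concern
a different resource, the number of samples.

In this paper we answer the question for every fixed alphabet of size
$2^b$ and every fixed min-entropy $0<\delta<b$. We consider stegotexts
of fixed length, and at first we place no limit on running time or on
the number of samples. By the \emph{error} of a system we mean its
insecurity plus its decoding error. The answer depends on the constant
\begin{equation}\label{eq:theta}
 \theta=\frac{\log(1-2^{-b})}{\log(1-2^{-\delta})}\in(0,1).
\end{equation}
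Given $d$ public bits, with $L\ge3$ and $0\le L-d\le n/\theta$, the
shortest private key that allows error $2^{-L}$ has length
\[
 n+(1-\theta)(L-d)\pm O(1).
\]
In particular, without public randomness, a key of $(1+o(1))n$ bits can
give any error of the form $2^{-o(n)}$ and cannot give
$2^{-\Omega(n)}$. The case of exactly $n$ private bits is exceptional.
There the optimal public seed has $2L\pm O(1)$ bits, while with $n+1$
private bits a seed of $L+O(1)$ bits suffices. At the other end of the
range there is a threshold. If $\delta\le b-1$, the error with $k$
private bits is always $\Omega(2^{-d-k})$. If $\delta>b-1$, a key of
$n/\theta+O(1)$ bits gives perfect security and arbitrarily small
decoding error.

For example, consider binary channels in which each value of the next
bit always has probability at least $1/4$. Here $\theta=1/2$. Without a
public seed, error $2^{-n}$ takes $1.5n\pm O(1)$ key bits, and
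$2n+O(1)$ bits suffice for every positive error.

It may seem surprising that $L$ bits of security can cost fewer than
$L$ extra key bits. A secure system is essentially a coupling of the
key with a covertext, a view developed by Schroeder de Witt et
al.~\cite{SSK} for known channels. By Hall's theorem, a good coupling
exists when every set of keys is compatible with a set of covertexts of
at least the same probability. Small sets of keys are the hard case,
because a channel can be tailored against them. Our decoder protects
them by reading from the covertext, \emph{without the key}, a shrinking
list of messages, and favouring the messages that stay on the list. No
channel can prevent a message from staying on the list once in a while,
and these rare occasions suffice for a small set of keys. The exponent
$\theta$ measures this effect, and it also measures how far a channel
can suppress an arbitrary event. This is why the bounds meet.

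Several ingredients have precedents. The lists come from the
elimination scheme for zero-error list decoding with feedback; see
Elias~\cite{Eli}. Our channels are Chor--Goldreich sources~\cite{CG},
and we use a form of the deterministic condensing discovered by Doron
et al.~\cite{DMOZ} and extended by Goodman, Li and
Zuckerman~\cite{GLZ}. The lower bounds use two standard ways of
attacking such sources: induction on the tree of
histories~\cite{SV,CG,BEG} and slight reweighting of the uniform
distribution~\cite{RVW}.

The systems that attain the exact bounds are not efficient. We also
give perfectly secure polynomial-time systems, using two-source
extractors, which Horel et al.~\cite{HPRV} applied to steganography in
a different setting. Up to additive polylogarithmic terms, these
achieve the coefficient $1$ in place of $1-\theta$ for every $\delta$,
and any coefficient above $1-\theta$ when $\delta>b-1$. The latter case
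includes all binary channels.

\section{Preliminaries}

Logarithms are to base $2$, $[K]=\{1,\dots,K\}$, and $\circ$ denotes
concatenation. The statistical distance of two distributions is
$\Delta[P,Q]=\frac12\sum_x|P(x)-Q(x)|$. A distribution has min-entropy
at least $t$ if no point has probability above $2^{-t}$. We fix an
integer $b\ge1$ and a real $0<\delta<b$, and put
\[
 q=2^b,\qquad r=2^\delta,\qquad \rho=1-1/r,
 \qquad\text{so that}\qquad \rho^\theta=1-1/q .
\]
All constants, including those in asymptotic notation, may depend on
$b$ and $\delta$.

\subsection{Extractors}

Only Section~\ref{sec:efficient} needs an explicit extractor. We use
Li's strengthening of the extractor of Chattopadhyay and
Zuckerman~\cite{CZ}, truncated to two output bits. Let $U_2$ be uniform
on $\{0,1\}^2$.

\begin{theorem}[{\cite[Theorem 1.3]{Li}}]\label{thm:li}
There are constants $c_0,c_0'>0$ and, for all large $\nu$, a
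polynomial-time function
$\Ext:\{0,1\}^\nu\times\{0,1\}^\nu\to\{0,1\}^2$ such that
$\Delta[(\Ext(X,Y),Y),(U_2,Y)]\le\nu^{-c_0'}$ for all independent $X,Y$
of min-entropy at least $\log^{c_0}\nu$.
\end{theorem}

\subsection{The channel model}

Let $|\Sigma|=q$. A \emph{$\delta$-channel} is a family
$C=\{C_h\}_{h\in\Sigma^*}$ of distributions on $\Sigma$ with
$C_h(a)\le1/r$ for all $h,a$. We write $C_h^\lambda$ for the
distribution of the $\lambda$ symbols that follow the history $h$. A
$\delta$-channel started at any history is again a $\delta$-channel, so
we let transmissions start at the empty history and write $C^\lambda$.

We need two facts about channels. The first says how far a channel can
lower the probability of an event.

\begin{lemma}\label{lem:suppress}
For every $B\subseteq\Sigma^\lambda$ there is a $\delta$-channel $C$
with $C^\lambda(B)\le(|B|/q^\lambda)^{1/\theta}$.
\end{lemma}

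\begin{proof}
For a nonnegative vector $v$ indexed by $\Sigma$, let
$\|v\|=(q^{-1}\sum_av_a^\theta)^{1/\theta}$. We claim that some
distribution $p$ with all $p_a\le1/r$ has $\sum_ap_av_a\le\|v\|$.

Number the symbols so that $v_1\le\dots\le v_q$, and set $v_0=0$. Let
$p$ give mass $1/r$ to the symbols $1,2,\dots$ in turn until the mass
runs out. The set $\{a>j\}$ then has mass $\max(0,1-j/r)$. The function
$(1-x/q)^{1/\theta}$ is convex on $[0,q]$ and equals $1-x/r$ at $x=0$
and $x=1$. It is therefore at least $1-x/r$ at every integer in
$[0,q]$. Hence
\[
 \sum_ap_av_a\le\sum_{j=0}^{q-1}(v_{j+1}-v_j)(1-j/q)^{1/\theta}
 =\sum_{j=0}^{q-1}\bigl\|(v_{j+1}-v_j)\mathbf 1_{\{a>j\}}\bigr\|
 \le\|v\| ,
\]
by the reverse Minkowski inequality for $0<\theta<1$.

Now use induction on $\lambda$; the case $\lambda=0$ is trivial. Let
$B_a=\{x:a\circ x\in B\}$ and $v_a=(|B_a|/q^{\lambda-1})^{1/\theta}$.
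Draw the first symbol $a$ from $p$ and continue with the channel for
$B_a$. The probability of $B$ is at most
$\|v\|=(|B|/q^\lambda)^{1/\theta}$. \qed
\end{proof}

The second fact says that, after a suitable fixed map is applied, no
channel can make a very unlikely event likely. It is a variant of the
condensers of~\cite{DMOZ,GLZ}. Appendix~\ref{app} gives a direct proof
of the form we need.

\begin{lemma}\label{lem:condense}
Let $\alpha=\delta/(8b)$ and $c_1=\max(q^{4\alpha},2/\rho)$. Let $\mu$
be the uniform distribution on a finite set $Z$, let $\mathcal B$ be a
family of fewer than $2^R$ subsets of $Z$ for an integer $R\ge1$, and
let $0<\zeta\le1/2$. There are $\pi=O(\log(R/\zeta))$ and
$F:\Sigma^\pi\to Z$ such that, for all $B\in\mathcal B$ and all
$\delta$-channels $C$,
\[
 \Pr_{y\gets C^\pi}[F(y)\in B]\le c_1\,\mu(B)^\alpha+\zeta .
\]
\end{lemma}

\subsection{One-time stegosystem}

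We follow~\cite{KRS}, counting private and public bits separately.

\begin{definition}
Let $n\ge1$. An \emph{$(n,k,d)$-stegosystem} consists of a length
$\lambda$ and two randomized procedures. They share a private key
$\kappa\in\{0,1\}^k$ and a public seed $s\in\{0,1\}^d$, which are
uniform and independent. For $m\in\{0,1\}^n$, the embedding procedure
outputs a stegotext $X=SE(\kappa,s,m;\mathcal O)\in\Sigma^\lambda$. Its
oracle $\mathcal O$ returns a fresh sample of $C_h$ on any query $h$.
The extraction procedure $SD(\kappa,s,x)$ outputs a message and has no
oracle.
\end{definition}

\begin{definition}
The \emph{insecurity} and the \emph{decoding error} of a system are
\[
 \epsilon=\sup_{C,m}\Delta[(s,X),(s,C^\lambda)],\qquad
 \gamma=\sup_{C,m}\Pr[SD(\kappa,s,X)\ne m],
\]
where $C$ ranges over $\delta$-channels. The system is \emph{perfectly
secure} if $\epsilon=0$. We let $\err(n,k,d)$ be the infimum of
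$\epsilon+\gamma$ over all $(n,k,d)$-stegosystems.
\end{definition}

The warden's advantage in the game of~\cite{KRS} is $\epsilon/2$. As in
that paper, the channel is fixed before the seed is drawn. The length
$\lambda$ is arbitrary but fixed, as in their construction; otherwise
the length itself could carry the message. Unlike~\cite{KRS}, we
require polynomial time only where we say so. Procedures may draw a
uniform integer from any finite range, which lets them realize rational
probabilities exactly.

Throughout, $M=2^n$, $K=2^k$, $S=2^d$ and $D=K/M$. We identify the keys
with $[K]$.

\subsection{Couplings}

In place of rejection sampling we use the following standard form of
Hall's theorem.

\begin{lemma}\label{lem:hall}
Let $P,Q$ be distributions on the two sides of a finite bipartite
graph, and let $\Gamma(T)$ be the set of neighbours of $T$. Some
coupling of $P$ and $Q$ gives the non-edges total probability at most
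$\max_T\,(P(T)-Q(\Gamma(T)))$.
\end{lemma}

\begin{proof}
Join a source to the left vertices with capacities $P$, and join the
right vertices to a sink with capacities $Q$. Give the edges infinite
capacity. The minimum cut, and so the maximum flow, is
$\min_T(1-P(T)+Q(\Gamma(T)))$. Complete a maximum flow to a coupling by
pairing the unused masses arbitrarily. \qed
\end{proof}

\section{The construction}\label{sec:construction}

Most of the design lies in Bob's procedure. Alice learns the channel
approximately and then couples her key with a covertext as well as
Bob's procedure permits.

\subsection{A one-time stegosystem}\label{sec:system}

The parameters are an integer $J\ge0$, positive integers
$w_0,\dots,w_J$, and a sample size $N$. A stegotext has the form
$u\circ y$ with $u\in\Sigma^J$ and $y\in\Sigma^\pi$. The following
objects are fixed in advance.

\begin{description}
\item[Lists.] Let $\Lambda_0=\{0,1\}^n$. Split $\Lambda_{i-1}$ by a
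fixed rule into $q$ parts, indexed by $\Sigma$, whose sizes differ by
at most one. Delete the part indexed by $u_i$ to get $\Lambda_i$. Then
$|\Lambda_i|\le(1-1/q)|\Lambda_{i-1}|+1$, and in each step only one
symbol deletes a given message. So for every $m$ and every
$\delta$-channel,
\begin{equation}\label{eq:lists}
 |\Lambda_i|\le M\rho^{\theta i}+q,\qquad \Pr[m\in\Lambda_i]\ge\rho^i .
\end{equation}

\item[Slots.] For each $u$, partition $[K]$ into sets $I_u(m)$, one for
each message, so that $|I_u(m)|\ge w_i$ whenever $m\in\Lambda_i$. This
is possible provided that, for every $u$,
\begin{equation}\label{eq:budget}
 \sum_{i=0}^Jw_i|\Lambda_i|\le K .
\end{equation}

\item[Permutations.] Let $Z$ be the set of tuples $z=(z_s)$ with one
permutation of $[K]$ for each seed. For a tuple $\mathbf T=(T_s)$ of
sets of keys and a set $I\subseteq[K]$, say that the seed $s$
\emph{misses} if $z_s(T_s)\cap I=\emptyset$. Let $W_{\mathbf T,I}(z)$
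be the number of seeds that miss. Let $\mathcal B$ consist of all
events $\{W_{\mathbf T,I}\ge t\}$. There are at most
$(S+2)2^{(S+1)K}$ of them. Lemma~\ref{lem:condense} with
$\zeta=1/(4SK)$ gives a map $F:\Sigma^\pi\to Z$ with $\pi=O(k+d)$.
\end{description}

Figure~\ref{fig} gives the two procedures, with $\lambda=J+\pi$. The
procedure $SE$ is defined for any deterministic $SD$, and
Theorem~\ref{thm:security} and Lemma~\ref{lem:def} hold in that
generality.

\begin{figure}[ht]
\centering
\begin{tabular}{|p{0.57\textwidth}|p{0.37\textwidth}|}
\hline
\texttt{PROCEDURE} $SE(\kappa,s,m;\mathcal O)$ &
\texttt{PROCEDURE} $SD(\kappa,s,x)$\\
\hline
1. For each $h$ with $|h|<\lambda$, draw $N$ samples of $C_h$. Let
$\hat C_h$ be their empirical distribution.\newline
2. Join $\kappa'\in[K]$ to $x\in\Sigma^\lambda$ if
$SD(\kappa',s,x)=m$.\newline
3. Without using $\kappa$, couple a uniform key with
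$\hat C^\lambda$ as in Lemma~\ref{lem:hall}.\newline
4. Output $x$ drawn from this coupling conditioned on
$\kappa'=\kappa$. &
1. Parse $x=u\circ y$.\newline
2. Compute $z=F(y)$.\newline
3. Output the message $m$ with $z_s(\kappa)\in I_u(m)$.\\
\hline
\end{tabular}
\caption{Embedding and extraction.}\label{fig}
\end{figure}

\subsection{Security}

\begin{theorem}\label{thm:security}
For every channel, seed and message, the output of $SE$ under a uniform
key has distribution exactly $C^\lambda$.
\end{theorem}

\begin{proof}
The samples are independent of the key. Given the samples, the output
therefore has distribution $\hat C^\lambda$. The factors of
$\hat C^\lambda(x)=\prod_i\hat C_{x_1\cdots x_{i-1}}(x_i)$ are
independent unbiased estimates, so $\Exp\hat C^\lambda(x)=C^\lambda(x)$.
\qed
\end{proof}

\subsection{Correctness}

Given a channel and a message $m$, let $\hit_s(T)$ be the probability
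over $x\gets C^\lambda$ that $SD(\kappa,s,x)=m$ for some $\kappa\in T$.
For a tuple $\mathbf T$ write $\tau_s=|T_s|/K$ and $\sigma_s=1-\tau_s$.
The \emph{deficiency} of $SD$ is
\[
 \Def=\sup_{C,m,\mathbf T}\ \sum_s\bigl(\tau_s-\hit_s(T_s)\bigr),
\]
where $C$ ranges over $\delta$-channels.

\begin{lemma}\label{lem:def}
The decoding error is at most $\Def/S+\lambda\sqrt{q/N}$. If $\Def=0$,
then on channels of min-entropy $\delta^+>\delta$ it is at most
$q^{\lambda+1}\exp(-2N(2^{-\delta}-2^{-\delta^+})^2)$.
\end{lemma}

\begin{proof}
Given $s$ and the samples, Lemma~\ref{lem:hall} bounds the error by
$\max_T(|T|/K-\hit_s(T))+\Delta[C^\lambda,\hat C^\lambda]$. The first
term has average at most $\Def/S$ over $s$. By the usual hybrid
argument, the second is at most
$\sum_{|h|<\lambda}C^{|h|}(h)\Delta[C_h,\hat C_h]$. Finally,
$\Exp\Delta[C_h,\hat C_h]\le\sum_a\sqrt{C_h(a)/N}\le\sqrt{q/N}$.

If $\Def=0$, there is no error when all the values $\hat C_h(a)$ are at
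most $2^{-\delta}$. Apply Hoeffding's inequality to each of these at
most $q^{\lambda+1}$ values. \qed
\end{proof}

It remains to bound the deficiency. Under the uniform distribution
$\mu$ on $Z$, the seeds miss independently. Moreover $z_s^{-1}(I)$ is a
uniform set of $|I|$ keys, so
\begin{equation}\label{eq:miss}
 \mu(s\text{ misses})\le\sigma_s^{|I|}.
\end{equation}
The two shortest key lengths need no lists.

\begin{lemma}\label{lem:short}
Let $J=0$ and $w_0=D$. Then $\Def=O(\sqrt S)$ if $k=n$, and
$\Def=O(1)$ if $k=n+1$.
\end{lemma}

\begin{proof}
Fix $C,m,\mathbf T$, and let $I$ be the set of $D$ slots of $m$. Put
$V=W_{\mathbf T,I}-\sum_s\sigma_s$, so that $V\le S$. By the choice of
$F$,
\[
 \sum_s(\tau_s-\hit_s(T_s))=\Exp_y V(F(y))
 \le\sum_{t=0}^{S-1}\Pr_y[V(F(y))>t]
 \le1+c_1\sum_{t\ge0}\mu(V>t)^\alpha .
\]
If $D=1$, Hoeffding's inequality and~\eqref{eq:miss} give
$\mu(V>t)\le e^{-2t^2/S}$, and the sum is $O(\sqrt S)$.

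Let $D=2$. The function $2^\sigma-1-\sigma^2$ is concave on $[0,1]$ and
vanishes at both ends, so $1+\sigma^2\le2^\sigma$ there.
By~\eqref{eq:miss},
$\Exp_\mu2^V\le\prod_s(1+\sigma_s^2)2^{-\sigma_s}\le1$. Hence
$\mu(V>t)\le2^{-t}$, and the sum is $O(1)$. \qed
\end{proof}

The next lemma is the main step. Put $G=\min\{D^{1/(1-\theta)},K\}$.

\begin{lemma}\label{lem:main}
There is a constant $c_2$ with the following property. If
$\tau^*=c_2/G$ is at most $1/4$, then the parameters can be chosen so
that $J=O(k)$ and $\Def\le\tau^*$. If moreover $d=0$, then
$\hit(T)\ge|T|/K$ for every $\delta$-channel, every message, and every
$T$ with $|T|/K>\tau^*$.
\end{lemma}

\begin{proof}
Choose a constant $\omega>1/\alpha$ with
\[
 c_1(3/4)^{\alpha\omega-1}\le1/2,\qquad
 c_1e^{-\alpha\omega\rho/2}\le1/4,
\]
and let $w_i=\lceil\omega\rho^{-i}\rceil$. By~\eqref{eq:lists}, there
is a constant $c\ge1$ such that for all $J$ and $u$,
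\[
 \sum_{i=0}^Jw_i|\Lambda_i|\le
 c\bigl(M\rho^{-(1-\theta)J}+\rho^{-J}\bigr).
\]
Put $c_2=(2c)^{1/(1-\theta)}$, and let $J$ be the largest integer with
$\rho^J\ge\tau^*$. Then $\rho^{-J}\le G/c_2$. So $J=O(k)$, each of the
two terms above contributes at most $K/2$, and \eqref{eq:budget} holds.

Fix $C,m,\mathbf T$. Given $u$, the string $y$ comes from a
$\delta$-channel. The event that all seeds in a given set miss belongs
to $\mathcal B$: replace the other sets $T_s$ by $\emptyset$ and take
$t=S$. We can therefore apply Lemma~\ref{lem:condense} to such events,
conditionally on $u$, with $I=I_u(m)$.

\emph{Claim 1. If $\tau_s>1/4$, then $\hit_s(T_s)\ge\tau_s$.}
We always have $|I_u(m)|\ge\omega$. If $\sigma_s=0$, the seed never
misses. Otherwise $1/K\le\sigma_s<3/4$, and by~\eqref{eq:miss} it
misses with probability at most
$c_1\sigma_s^{\alpha\omega}+\zeta\le\sigma_s/2+\sigma_s/4$.

\emph{Claim 2. If a set $\mathcal S$ of seeds has weight
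$\tau=\sum_{s\in\mathcal S}\tau_s\in(\tau^*,1/2]$, then
$\sum_{s\in\mathcal S}\hit_s(T_s)\ge\tau$.}
Since $\rho^{J+1}<\tau^*$, some $i\in\{0,\dots,J\}$ has
$\rho^{i+1}/2<\tau\le\rho^i/2$. Condition on any $u$ with
$m\in\Lambda_i$. The event that all of $\mathcal S$ misses has
$\mu$-measure at most $e^{-w_i\tau}\le e^{-\omega\rho/2}$. Under the
channel its probability is thus at most $1/4+\zeta\le1/2$.
By~\eqref{eq:lists}, with probability at least $\rho^i/2\ge\tau$ some
seed in $\mathcal S$ does not miss. The union bound gives the claim.

The two claims give the statement for $d=0$. In general, collect the
seeds with $\tau_s\le1/4$ greedily into groups of weight in
$(1/4,1/2]$, leaving one last group of weight at most $1/4$. By the
claims, only the last group can make a positive contribution to
$\sum_s(\tau_s-\hit_s(T_s))$, and only if its weight is at most
$\tau^*$. \qed
\end{proof}

When a symbol lacks less than one bit of min-entropy, the remaining
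small sets of keys can be served as well.

\begin{lemma}\label{lem:zero}
If $\delta>b-1$, there is a deterministic extraction procedure with
$d=0$, $k\le n/\theta+O(1)$, $\lambda=O(n)$ and $\Def=0$.
\end{lemma}

\begin{proof}
Split $\Sigma$ into halves $\Sigma_0,\Sigma_1$. At every history, each
half has probability between $p$ and $1-p$, where $p=1-q/(2r)>0$.

First define a \emph{keyless} decoder. It runs the list process for the
least number $j$ of steps with $M\rho^{\theta j}<1$, which leaves at
most $q$ messages. The halves in which the next $b$ symbols lie spell a
$b$-bit index, and it outputs that entry of the list (or a default
message if there is none). By~\eqref{eq:lists}, it outputs any given
message with probability at least $\rho p^bM^{-1/\theta}$.

Let the \emph{base} decoder be that of Lemma~\ref{lem:main}, with $d=0$
and $\lceil n/\theta\rceil+c$ key bits. For this key length $G$ equals
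the number of keys, so $\tau^*\le c_22^{-c}M^{-1/\theta}$. Fix a
constant $f$ with $(1-p)^f\le1/4$. Then choose the integer constant $c$
so large that $\tau^*\le1/4$ and $2\tau^*\le\rho p^{b+f}M^{-1/\theta}$.

The new key is $(e,\kappa)$, where $e$ is one more bit. The stegotext
is $v\circ x$, where $v\in\Sigma^f$ and $x$ is long enough for both
decoders. If $v\in\Sigma_e^f$, apply the keyless decoder to $x$.
Otherwise apply the base decoder with key $\kappa$.

Take a nonempty set $T$ of new keys. Let $t_e$ be the density of
$\{\kappa:(e,\kappa)\in T\}$, and assume by symmetry that
$t_0\ge t_1$. We must show that $\hit(T)\ge(t_0+t_1)/2$. Put
$p_0=\Pr[v\in\Sigma_0^f]$, so that $p^f\le p_0\le1/4$. Given $v$, the
string $x$ comes from a $\delta$-channel.
\begin{itemize}
\item If $t_1>\tau^*$, use the keys with $e=1$ when $v\in\Sigma_0^f$,
and those with $e=0$ otherwise. This gives
$\hit(T)\ge p_0t_1+(1-p_0)t_0\ge(t_0+t_1)/2$.
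\item If $t_1\le\tau^*$ and $t_0\ge2\tau^*$, the keys with $e=0$ give
$\hit(T)\ge3t_0/4\ge(t_0+t_1)/2$.
\item If $t_0<2\tau^*$, one key with $e=0$ gives
$\hit(T)\ge p_0\,\rho p^bM^{-1/\theta}\ge2\tau^*>t_0$, through the
keyless decoder. \qed
\end{itemize}
\end{proof}

\section{Lower bounds}

We now show that no system does better, whatever its stegotext length
and running time.

\subsection{Limits on the error}

\begin{theorem}\label{thm:lower}
For every $(n,k,d)$-stegosystem, $\xi=\epsilon+2\gamma$ satisfies the
following.
\begin{enumerate}
\item[(a)] If $n\le k\le n/\theta-1$, then
$\xi\ge2^{-d-1-(k-n+1)/(1-\theta)}$.
\item[(b)] If $\delta\le b-1$, then $\xi\ge2^{-d-k}$.
\item[(c)] If $k<n$, then $\xi\ge1/2$. If $k=n$, then
$\xi=\Omega(2^{-d/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_m(s,x)$ be the set of keys $\kappa$ with
$\Pr[SD(\kappa,s,x)=m]>1/2$. For fixed $s,x$ these sets are disjoint.
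When Alice sends $m$,
\begin{equation}\label{eq:accept}
 \Pr[\kappa\notin A_m(s,X)]\le2\gamma .
\end{equation}

(a) Let $t^*=M(2D)^{-\theta/(1-\theta)}$. The hypothesis gives
$1\le t^*\le K$. Fix a seed $s_0$ and a set $T$ of
$t=\lfloor t^*\rfloor$ keys, and let
$B_m=\{x:A_m(s_0,x)\cap T\ne\emptyset\}$. Each $x$ lies in at most $t$
of these sets, so some $m$ has $|B_m|/q^\lambda\le t/M$.
Lemma~\ref{lem:suppress} gives a channel with
\[
 C^\lambda(B_m)\le(t/M)^{1/\theta}\le\frac tM\cdot\frac1{2D}
 =\frac t{2K}.
\]
Send $m$ over this channel, and consider the event that $s=s_0$ and
$X\in B_m$. Its probability is at least $t/(SK)-2\gamma$
by~\eqref{eq:accept}, and at most $t/(2SK)+\epsilon$ by security. Hence
$\xi\ge t/(2SK)\ge t^*/(4SK)=(2D)^{-1/(1-\theta)}/(2S)$.

(b) Fix $\kappa_0,s_0,m_0$. In the tree of histories, colour a leaf
$x\in\Sigma^\lambda$ red if $\kappa_0\in A_{m_0}(s_0,x)$, and blue
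otherwise. Give each inner node a colour held by at least half its
children. The channel that moves to a uniform child of the current
colour has min-entropy at least $b-1$, and it always ends at a leaf of
the root's colour. Send $m=m_0$ if the root is blue, and any other
message $m$ if it is red. Then $\kappa_0\notin A_m(s_0,x)$ for every
$x$ in the support of $C^\lambda$. So the event that $s=s_0$ and
$\kappa_0\in A_m(s_0,X)$ has probability at most $\epsilon$.
By~\eqref{eq:accept} it has probability at least $1/(SK)-2\gamma$.

(c) Let $U$ be the uniform distribution on $\Sigma^\lambda$, which
comes from a $\delta$-channel. Choose $m$ so that $A=A_m(s,x)$ has
expected size at most $K/M$ for uniform $s$ and $x\gets U$.
By~\eqref{eq:accept} and security, $\Pr_U[A=\emptyset]\le\xi$. If
$k<n$, this gives $\xi\ge1/2$.

Let $k=n$. Since $\Exp_U|A|\le1$, we have
$\Pr_U[|A|\ge2]\le\Pr_U[A=\emptyset]$, and so $\Pr_U[|A|\ne1]\le2\xi$.
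Let $g(s,x)$ be the element of $A$ if $|A|=1$, and a default key
otherwise. Take any $\delta$-channel with $C^\lambda\le2U$ pointwise.
When $m$ is sent over it,
$\Pr[g(s,X)\ne\kappa]\le4\xi+\epsilon+2\gamma=5\xi$. Thus for
$x\gets C^\lambda$ independent of $s$, the pair $(s,g(s,x))$ is within
distance $6\xi$ of uniform. For signs $\chi(s,\kappa)\in\{\pm1\}$,
define
\[
 H(x)=\frac1S\sum_s\Bigl(\chi(s,g(s,x))
      -\frac1K\sum_\kappa\chi(s,\kappa)\Bigr).
\]
We have shown that $|\Exp_{C^\lambda}H|\le12\xi$ for all signs and all
such channels.

Choose the signs independently and uniformly. For fixed $x$, the value
$H(x)$ is a linear combination of the signs. It is symmetric, with
$\Exp H^2=(1-1/K)/S\ge1/(2S)$ and $\Exp H^4\le3(\Exp H^2)^2$.
H\"older's inequality gives
$\Exp|H|\ge(\Exp H^2)^{3/2}/(\Exp H^4)^{1/2}\ge(6S)^{-1/2}$. We can
therefore fix signs with $\Exp_U\max(H,0)\ge(24S)^{-1/2}$.

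Let $\beta=\min(1,q/r-1)$, and let $C^\lambda(x)$ be proportional to
$1+\beta\,\mathbf 1[H(x)>0]$. Every next-symbol probability is at most
$(1+\beta)/q\le1/r$, and $C^\lambda\le2U$. With the normalizing
constant $a\in[1,2]$,
\[
 \beta(24S)^{-1/2}\le\beta\Exp_U\max(H,0)
 =a\Exp_{C^\lambda}H-\Exp_UH\le36\xi .
\]
This proves (c). \qed
\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:main}
Fix an integer $b\ge1$ and $0<\delta<b$, and define $\theta$
by~\eqref{eq:theta}. For all $n\ge1$ and $d\ge0$,
\[
 \err(n,k,d)=
 \begin{cases}
 \Theta(2^{-d/2}) & \text{if } k=n,\\
 \Theta(2^{-d-(k-n)/(1-\theta)}) & \text{if } n<k\le n/\theta-1,\\
 \Theta(2^{-d-k}) & \text{if } k>\max(n,\,n/\theta-1)
                    \text{ and }\delta\le b-1 .
 \end{cases}
\]
If $\delta>b-1$, then $\err(n,k,d)=O(2^{-d-k})$ for
$k>\max(n,\,n/\theta-1)$, and there is a constant $c$ such that
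$\err(n,k,d)=0$ for $k\ge n/\theta+c$. The upper bounds hold already
for perfectly secure systems with stegotexts of length $O(k+d)$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since
$\epsilon+\gamma\ge\xi/2$. For the upper bounds,
Theorem~\ref{thm:security} and Lemma~\ref{lem:def} with $N\to\infty$
give $\err\le\Def/S$. Lemma~\ref{lem:short} then covers $k=n$.

For $k>n$ we claim that $\err=O(1/(SG))$. If $G\ge4c_2$, this is
Lemma~\ref{lem:main}. Otherwise $G$ is bounded, and we apply
Lemma~\ref{lem:short} using only $n+1$ of the key bits. Now
$\log D^{1/(1-\theta)}-\log K=(\theta k-n)/(1-\theta)$. So
$G=D^{1/(1-\theta)}$ for $k\le n/\theta$, and $G=\Theta(K)$ for
$k>n/\theta-1$. Finally, Lemma~\ref{lem:zero} gives $\err=0$, ignoring
the seed and any spare key bits. \qed
\end{proof}

Recall that $\err$ is an infimum. The value $0$ means that, with the
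key length fixed, the decoding error tends to zero as Alice takes more
samples.

\begin{corollary}\label{cor}
Let $L\ge3$ and $0\le L-d\le n/\theta$. The least $k$ for which an
$(n,k,d)$-stegosystem has $\epsilon+\gamma\le2^{-L}$ is
$n+(1-\theta)(L-d)\pm O(1)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower}(c) forces $k\ge n$. If $k\le n/\theta-1$, part
(a) gives the lower bound. Otherwise
$k>n/\theta-1\ge n+(1-\theta)(L-d)-1$. Conversely, if
$k\ge n+(1-\theta)(L-d)+c$ with $c\ge1$, then $G\ge2^{L-d+c}$, because
$n\ge\theta(L-d)$. For a large constant $c$ this gives $\err<2^{-L}$.
\qed
\end{proof}

\section{A polynomial-time stegosystem}\label{sec:efficient}

\begin{theorem}\label{thm:efficient}
Fix $b$, $\delta$ and $0<\eta<\theta$. For all integers $n,L\ge1$ there
are perfectly secure stegosystems that run in time polynomial in $n+L$,
have decoding error at most $2^{-L}$, and have the following
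parameters. Here constants may also depend on $\eta$.
\begin{enumerate}
\item[(a)] $k=n+1$ and $d=L+\polylog(n+L)$.
\item[(b)] If $\delta>b-1$: any $d\ge0$ with $0\le L-d\le n/\theta$,
and $k\le n+(1-\theta+\eta)(L-d)+\polylog(n+L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\beta=1/(40n)$. For the extractor of Theorem~\ref{thm:li}, put
$t=\lceil\log^{c_0}\nu\rceil$, $\pi=\lceil t/\delta\rceil$ and
$d=L+t+\lceil\log n\rceil+1$. Take $\nu$ polynomial in $n+L$ and so
large that $\nu^{-c_0'}\le\beta/2$ and $\nu\ge\max(d,b\pi)$. The
\emph{label} of a block $y\in\Sigma^\pi$ is $a=(a_0,a_1)=\Ext(y,s)$,
where both inputs are padded with zeros. Call $s$ \emph{bad} for $h$ if
the label of $y\gets C_h^\pi$ is at distance more than $\beta/2$ from
uniform. Each $h$ has fewer than $2^t$ bad seeds, since otherwise a
uniform bad seed would contradict Theorem~\ref{thm:li}.

The key consists of bits $e,\kappa_1,\dots,\kappa_n$, and the stegotext
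consists of $n$ blocks. Bob decodes the $i$th message bit as
$a_e\oplus\kappa_i$, where $a$ is the label of the $i$th block.

Alice keeps a number $\phi$, initially $1/2$. In round $i$ she draws
$N=\lceil2\beta^{-2}\ln(16n2^L)\rceil$ independent blocks at the
current history. Let $P$ be the empirical distribution of their labels.
If $|P(a)-1/4|>\beta$ for some $a$, the round \emph{fails}: she sends a
uniformly chosen sample and leaves $\phi$ unchanged. Otherwise she
defines
\[
 Q_0(a_0,a_1)=\frac{P(0,a_1)+P(1,a_1)}2-\frac{1-\phi}4,\qquad
 Q_1=P-Q_0 .
\]
These satisfy
\begin{equation}\label{eq:marginals}
 \sum_{a_1}Q_0(a_0,a_1)=\frac\phi2,\qquad
 \sum_{a_0}Q_1(a_0,a_1)=\frac{1-\phi}2 .
\end{equation}
Of the two labels $a$ with $a_e=m_i\oplus\kappa_i$, she picks one with
probability proportional to $Q_e(a)$. She sends a uniformly chosen
sample with that label, and sets $\phi\gets Q_0(a)/P(a)$.

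Both $Q_0(a)$ and $\phi P(a)$ are within $\beta$ of $\phi/4$. Hence
$|Q_0(a)/P(a)-\phi|\le2\beta/(1/4-\beta)\le1/(4n)$ for every $a$. It
follows that $\phi$ stays in $[1/4,3/4]$ and that $Q_0,Q_1$ are
positive. The rational number $\phi$ grows by $O(\log N)$ bits per
round, so the running time is polynomial.

For security, fix $s$ and condition on the samples and the chosen
indices of all rounds before $i$. We claim that
$e,\kappa_i,\dots,\kappa_n$ are then independent, that
$\Pr[e=0]=\phi$, and that the other bits are uniform. This holds for
$i=1$. Conditioning also on the fresh samples of round $i$ changes
nothing, and a failed round uses no key bits. In any other round,
\eqref{eq:marginals} shows that the pair $(e,a)$ has probability
exactly $Q_e(a)$. So $a$ has distribution $P$, the chosen index is
uniform, and the new conditional probability of $e=0$ is $Q_0(a)/P(a)$.
This proves the claim. It also shows that in each round Alice sends a
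uniformly chosen one of $N$ fresh samples. The stegotext therefore has
distribution $C^{n\pi}$ for every $s$.

In particular, the history before round $i$ is independent of $s$. So
$s$ is bad for it with probability at most $2^{t-d}\le2^{-L}/(2n)$. If
$s$ is not bad, Hoeffding's inequality shows that the round fails with
probability at most $8e^{-N\beta^2/2}\le2^{-L}/(2n)$. Bob errs only if
some round fails.

(b) By continuity, choose $\delta'\in(b-1,\delta)$ whose exponent
$\theta'$ exceeds $\theta-\eta$. Apply Lemma~\ref{lem:zero} to
$\delta'$ with a large constant message length $n_0$. This gives a
decoder of constant size whose key length $k_0$ satisfies
$n_0/k_0\ge\theta-\eta$. Pair it with the procedure $SE$ of
Figure~\ref{fig}, and call the result the \emph{small system}. By the
second part of Lemma~\ref{lem:def}, a sample size $N=O(L+\log n)$ gives
it decoding error at most $2^{-L-1}/n$ on $\delta$-channels. Its flow
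network has constant size, so it runs in polynomial time.

Let $d^*$ be the seed length in (a) for the parameters $n$ and $L+1$.
Let $g=\lfloor(\theta-\eta)(L-d)/n_0\rfloor$. Then $gn_0<n$ and
$gk_0\le L-d\le d^*-d$. Alice sends the first $n-gn_0$ message bits as
in (a), with a seed made of the $d$ public bits and $d^*-d$ private
bits. This part of the stegotext has the channel distribution for every
value of the seed. So, given this part and the public bits, the private
seed bits are still uniform. She reuses them as $g$ disjoint keys for
the small system, which sends the remaining $gn_0$ bits.

By Theorem~\ref{thm:security} the whole transmission is perfectly
secure, and by the union bound its decoding error is at most $2^{-L}$.
The private key has length
\[
 (n-gn_0+1)+(d^*-d)\le n+(1-\theta+\eta)(L-d)+(d^*-L)+n_0+1,
\]
and $d^*-L=\polylog(n+L)$. \qed
\end{proof}

Keeping part of the seed private in (a) gives
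$k=n+(L-d)+\polylog(n+L)$ for every $\delta$ and every $d\le L$. The
coefficient of $L-d$ exceeds the optimal one in Corollary~\ref{cor} by
$\theta$, which is at most $2^{\delta-b}$. We do not know whether this
gap can be closed in polynomial time when $\delta\le b-1$.

\appendix

\section{Omitted proofs}\label{app}

\begin{proof}[of Lemma~\ref{lem:condense}]
Let $\ell\ge0$ be the least integer with $Rr^{-2^\ell}\le\zeta$, and
let $\pi=2^{\ell+1}$. View $\Sigma^\pi$ as the leaves of a $q$-ary
tree, with height measured from the leaves. Choose the labels
$F(y)\in Z$ independently and uniformly.

The desired bound is trivial if $B$ is empty or $\mu(B)>q^{-4}$. For
any other $B\in\mathcal B$, let $j$ be the largest integer in
$\{0,\dots,\ell\}$ with $\mu(B)\le q^{-4\cdot2^j}$. Call a node of
height $2^j$ \emph{bad} if some leaf below it has its label in $B$. For
$j\le i<\ell$, call a node of height $2^{i+1}$ \emph{bad} if at least
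three of its $q^{2^i}$ descendants of height $2^i$ are bad.

For $j\le i\le\ell$, a node of height $2^i$ is bad with probability at
most $q^{-3\cdot2^i}$. For $i=j$ this is the union bound. Distinct
nodes of one height are bad independently, so the inductive step is
\[
 \bigl(q^{2^i}q^{-3\cdot2^i}\bigr)^3=q^{-3\cdot2^{i+1}}.
\]
There are $q^{2^\ell}$ nodes of height $2^\ell$. The probability that
at least $R$ of them are bad is at most
$(q^{-2\cdot2^\ell})^R\le2^{-R}$. Since $|\mathcal B|<2^R$, we can fix
$F$ so that, for every $B$ under consideration, fewer than $R$ of them
are bad.

Now let a $\delta$-channel choose a path from the root. From any node,
it reaches a given descendant $t$ levels below with probability at most
$r^{-t}$. If the path ends at a label in $B$, its node of height $2^j$
is bad. So either its node of height $2^\ell$ is bad, or, for some
$j\le i<\ell$, its node of height $2^i$ is bad while its node of height
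$2^{i+1}$ is not. Hence
\[
 \Pr[F(y)\in B]\le Rr^{-2^\ell}+\sum_{i=j}^{\ell-1}2r^{-2^i}.
\]
The first term is at most $\zeta$. If $j=\ell$, the sum is empty.
Otherwise it is at most $2r^{-2^j}/\rho$, and the maximality of $j$
gives $\mu(B)>q^{-8\cdot2^j}$, that is, $r^{-2^j}<\mu(B)^\alpha$. \qed
\end{proof}

\end{document}
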